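\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{H\hspace{-3pt}}
\theoremstyle{definition}
\newtheorem{algorithm}{Algorithm}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\fro}[1]{\|#1\|_{\mathsf F}}
\newcommand{\ts}{\tau_\star}
\newcommand{\ths}[1]{\theta_{\star,#1}}
\newcommand{\tor}{\tau_{\mathrm{or}}}
\newcommand{\T}{\mathcal T}
\newcommand{\E}{\mathcal E}
\newcommand{\M}{\mathcal M}
\newcommand{\PP}{\mathbb P}
\newcommand{\PE}{\mathbb E}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Prox}{Prox}
\DeclareMathOperator{\sign}{sign}

\begin{document}

\title[Global convergence of change-point computation]{Global linear convergence of majorize-minimize and annealing algorithms for Gaussian graphical models with a change-point}
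\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Change-points, Gaussian graphical models, global convergence, proximal gradient, simulated annealing}

\begin{abstract}
The approximate majorize-minimize (MM) algorithm of Atchad\'e and Bybee locates a change in a Gaussian graphical model by alternating one proximal gradient step with one line search. Its existing guarantee has no iteration count, and it requires a large change and a search window placed around the unknown change-point. We prove that, with a simple safeguard on the log-determinant, the algorithm converges linearly from every starting point. For $T$ observations, $p$ nodes, $s$ non-zero precision entries and a change of Frobenius norm $\Delta$, it suffices that $T\Delta^2\gtrsim s\log(pT)$. This condition is sharp for the criterion being minimized, and it allows $p$ to be exponential in $T$. After $O(\log(pT))$ iterations the output is, above this threshold, asymptotically equivalent to the maximum likelihood estimator that knows both precision matrices. We also prove convergence of the simulated annealing version for every cooling schedule, a question that had been left open. With a multiscale proposal it needs $O(\log^2(pT))$ iterations.
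\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}
A sparse precision matrix describes the network of conditional dependencies among $p$ Gaussian variables, and the graphical lasso \cite{FHT} is a standard way to estimate it. If the network changes at an unknown time $\ts$ among $T$ observations, the penalized likelihood must be minimized over two matrices and a split point. This problem is not convex, and an exhaustive search solves two graphical lasso problems at every split.

Atchad\'e and Bybee \cite{AB} proposed a much cheaper approximate MM algorithm. Let $\ths1,\ths2$ be the two precision matrices, $s$ the size of their joint support, and $\Delta=\fro{\ths1-\ths2}$. For bounded spectra, their main theorem states that with high probability the iterates satisfy
\begin{equation}\label{eq:old}
\limsup_{k\to\infty}|\tau^{(k)}-\ts|\lesssim\max\Big(1,\frac{\|\ths1-\ths2\|_1^2}{\Delta^4}\Big)\log p .
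\end{equation}
Its assumptions include
\begin{equation}\label{eq:oldcond}
T\gtrsim s\log(pT),\qquad T\Delta^2\gtrsim s^2\log(pT),\qquad \Delta\gtrsim \max_j\|\ths j\|_1/\sqrt s .
\end{equation}
It also confines the search to points within a distance of order $\sqrt{T\log(pT)}/\|\ths1^{-1}-\ths2^{-1}\|_\infty$ of $\ts$. For graphs of bounded degree, the last condition in \eqref{eq:oldcond} forces $\Delta\gtrsim\sqrt p$. The fastest algorithm in \cite{AB} replaces the line search by simulated annealing, and its analysis was left open.

Other estimators for this and related models are studied in \cite{Roy,Lond,LZL,Qian,Yang}. The closest work on computation is the following. Kaul, Jandhyala and Fotopoulos \cite{KJF} showed in sparse regression that one line search, made after exact lasso fits at a rough initial split, is already accurate. Kaul et al.\ \cite{Kaul} carried this idea to sub-Gaussian graphical models, with exact nodewise fits and a condition on the initial split. In our notation their error bound is at best of order $p/\Delta^2$, and they need $T\Delta^2\gtrsim pd_{\max}^2\log^3(p\vee T)$, where $d_{\max}$ is the maximal degree. Li, Wang and Rinaldo \cite{LWR} allow dense matrices and several changes, and obtain the error $\log(T)/\Delta^2$ when $T\Delta^2\gg p^4\log^2(p\vee T)$. Optimistic search \cite{Kov} uses $O(\log T)$ full fits, with guarantees for changes in a mean. To our knowledge, global convergence has not been proved for either algorithm of \cite{AB}.

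In this work we prove it for both. With a safeguard on the log-determinant, and with penalty weights that do not depend on the split, the conditions \eqref{eq:oldcond} reduce to
\[T\Delta^2\gtrsim s\log(pT),\]
and the search may cover $[rT,(1-r)T]$ for any fixed $r>0$. The MM iterates converge from every starting point, at a linear rate that does not depend on the dimension. When $T\gtrsim s\log(pT)$, as in \cite{AB}, the final error is $O(z/\Delta^2)$ with probability $1-O(e^{-z})$ for $1\le z\le\log(pT)$. No estimator does better, even if the two matrices are known. In that regime we obtain the same limiting error for the original algorithm, without the safeguard. We also show that the signal condition cannot be weakened for this criterion.

The proof rests on one inequality. Up to statistical error, the optimality gap is at most a constant times the decrease available in the matrices plus the decrease available in the split. Far from $\ts$, the obstacle is that the precision matrix of a mixed segment need not be sparse (see also \cite{Yang}). We avoid estimating that matrix. Near $\ts$, the obstacle is that the fitted matrices depend on the observations being classified. We handle this with a leave-out argument in the spirit of \cite{EK,JM}, so no sample splitting is needed. For convex problems, linear convergence up to statistical error was established in \cite{ANW}.

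Section \ref{sec:method} presents the algorithms and the results, and Section \ref{sec:proofs} contains the proofs. Our contribution is theoretical; numerical experiments with the original algorithms can be found in \cite{AB}.

We use the following notation. The space $\M_p$ of symmetric $p\times p$ matrices carries the inner product $\ip UV=\Tr(UV)$ and the norm $\fro\cdot$, which we extend to pairs of matrices. The norms $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are taken over all $p^2$ entries, and $\|\cdot\|_2$ is the operator norm. The matrix $U_A$ equals $U$ on the index set $A$ and vanishes elsewhere.

\section{Computing a single change-point from an arbitrary start}\label{sec:method}
Let $X^{(1)},\dots,X^{(T)}$ be independent, with law $\mathbf N(0,\ths1^{-1})$ up to time $\ts$ and $\mathbf N(0,\ths2^{-1})$ afterwards. The eigenvalues of $\ths1\ne\ths2$ lie in a known interval $[b,B]\subset(0,\infty)$. Let $\mathcal S$ be the union of their supports, including the diagonal, and let $s=|\mathcal S|\geq p$. The search domain $\T\subset[rT,(1-r)T]$ is an interval of integers containing $\ts$. Section \ref{sec:edge} treats change-points closer to the edges.

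The penalty is the elastic net $\wp(\vartheta)=\|\vartheta\|_1+\frac a2\fro\vartheta^2$. As in \cite{AB}, we assume $0\le a\le1/\max_j\|\ths j\|_\infty$. With $n_{1,\tau}=\tau$ and $n_{2,\tau}=T-\tau$, the weights are
\[\Lambda_{j,\tau}=\lambda T(n_{j,\tau}/T)^\omega,\qquad \omega\in\{0,\tfrac12\}.\]
The tuning of \cite{AB} is $\omega=\frac12$ and $\lambda\asymp\sqrt{\log(pT)/T}$.

The safeguard is modelled on Owen's pseudo-logarithm \cite{Owen}. Let $\psi$ equal $-\log$ on $[b/2,2B]$, and extend it to $\mathbb R$ by its second-order Taylor polynomials at the two endpoints. Put $\Psi(\vartheta)=\Tr\psi(\vartheta)$, so that $\Psi=-\log\det$ on matrices with spectrum in $[b/2,2B]$. Set
\[\mu=\frac1{4B^2},\qquad\bar\mu=\frac4{b^2},\qquad\rho=\frac\mu{\bar\mu}.\]
We have $\mu\le\psi''\le\bar\mu$, and traces of convex functions are convex. Hence $\Psi$ is $\mu$-strongly convex on $\M_p$, and its gradient $\psi'(\vartheta)$ is $\bar\mu$-Lipschitz.

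With $\ell_t(\vartheta)=\Psi(\vartheta)+X^{(t)\prime}\vartheta X^{(t)}$ and $\theta=(\theta_1,\theta_2)$, the criterion is
\[F(\tau,\theta)=\sum_{t\le\tau}\ell_t(\theta_1)+\Lambda_{1,\tau}\wp(\theta_1)+\sum_{t>\tau}\ell_t(\theta_2)+\Lambda_{2,\tau}\wp(\theta_2).\]
Let $\hat\theta_\tau=(\hat\theta_{1,\tau},\hat\theta_{2,\tau})$ minimize $F(\tau,\cdot)$, and let
\[\E(\tau,\theta)=F(\tau,\theta)-F(\tau,\hat\theta_\tau)\]
be the optimization error at the split $\tau$. Write $S_j(\tau)$ for the average of $X^{(t)}X^{(t)\prime}$ over segment $j$, and put $\Prox_h(\vartheta)_{uv}=\sign(\vartheta_{uv})(|\vartheta_{uv}|-h)_+/(1+ah)$.

\begin{algorithm}[Approximate MM]\label{algo:mm}
Set $\gamma=b^2/4$ and take any $\tau^{(0)}\in\T$ and $\theta^{(0)}\in\M_p^2$. For $k\ge1$, with $\tau=\tau^{(k-1)}$:
\begin{enumerate}
\item for $j=1,2$, set
\[\theta_j^{(k)}=\Prox_{\gamma\Lambda_{j,\tau}/n_{j,\tau}}\Big(\theta_j^{(k-1)}-\gamma\big(S_j(\tau)+\psi'(\theta_j^{(k-1)})\big)\Big);\]
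\item let $\tau^{(k)}$ be any minimizer of $F(\cdot,\theta^{(k)})$ over $\T$.
\end{enumerate}
\end{algorithm}

With $-\log$ in place of $\psi$, this is the algorithm of \cite{AB}, up to conventions for scaling the penalty. The safeguard replaces a matrix inversion by an eigendecomposition, so an iteration still costs $O(Tp^2+p^3)$. We use only the following standard property of Step (1); compare \cite{Nes}. Our results therefore also hold if Step (1) is repeated, or replaced by exact minimization.

\begin{lemma}\label{lem:descent}
If Step (1) at the split $\tau$ maps $\theta$ to $\theta^+$, then $\E(\tau,\theta^+)\le(1-\rho)\E(\tau,\theta)$.
\end{lemma}
\begin{proof}See Section \ref{sec:p:descent}.\end{proof}

Fix any $L\ge\log(pT)$ and define
\[\varepsilon=\frac{\lambda\sqrt s}{\Delta}+\omega\,\frac{\lambda\max_j\|\ths j\|_1}{\Delta^2},\qquad \nu=\max(1,\lambda\sqrt s),\qquad R=1+\fro{\theta^{(0)}}.\]
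Our only further assumption involves a small constant $\delta>0$.

\begin{assumption}\label{H1}
$\lambda\ge\delta^{-1}\sqrt{L/T}$ and $\varepsilon\le\delta$.
\end{assumption}

For $\omega=0$ and the smallest permitted $\lambda$, H\ref{H1} reads $T\Delta^2\ge\delta^{-4}sL$. We measure the error of an iterate by
\[\mathrm{err}_k=\Delta^2|\tau^{(k)}-\ts|+T\fro{\theta^{(k)}-\hat\theta_{\ts}}^2.\]

\begin{theorem}\label{thm:main}
There are constants $\delta,c,C>0$, depending only on $b,B,r$, with the following property. Under H\ref{H1}, for each $z\in[1,L]$ there is an event $\Omega_z$ of probability at least $1-Ce^{-z}$ on which every run of Algorithm \ref{algo:mm} satisfies
\begin{equation}\label{eq:main}
\mathrm{err}_k\le C\nu z+CTp^2R^2e^{-ck}\qquad\text{for all }k\ge0.
\end{equation}
In particular, $|\tau^{(k)}-\ts|\le2C\nu z/\Delta^2$ for all $k\ge K:=c^{-1}\log(Tp^2R^2)$.
\end{theorem}
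\begin{proof}See Section \ref{sec:p:main}.\end{proof}

\begin{remark}
Take $L=\log(pT)$ and $\lambda=\delta^{-1}\sqrt{L/T}$.
\begin{enumerate}
\item The conditions \eqref{eq:oldcond} imply $\nu\lesssim1$ and $\varepsilon\lesssim s^{-1/2}$ for both values of $\omega$. If $k_0$ entries change by comparable amounts, the bound \eqref{eq:old} is at least of order $k_0\log(p)/\Delta^2$. Ours is of order $z/\Delta^2$.
\item The order $z/\Delta^2$ is optimal. Two change-points at distance $2m$ give laws with Kullback--Leibler divergence $O(m\Delta^2)$. By the two-point bound \cite[Theorem 2.2]{Tsy}, under one of them any estimator errs by at least $m$ with probability at least $\frac14e^{-Cm\Delta^2}$.
\item The theorem covers $p\gg T$, which \eqref{eq:oldcond} excludes. For example, if $\omega=0$ and $s\asymp\Delta^2\asymp p\to\infty$, then $T\ge C\log p$ suffices, and $\tau^{(k)}=\ts$ for all $k\ge K$ with probability tending to one. We do not know whether the factor $\nu$ in the tail bound is needed.
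\end{enumerate}
\end{remark}

Let $\tor$ be the maximum likelihood estimator of $\ts$ over $\T$ when $\ths1$ and $\ths2$ are known.

\begin{theorem}\label{thm:oracle}
Consider a sequence of problems satisfying H\ref{H1}, with $b,B,r$ fixed and $\varepsilon\to0$. Then, uniformly over all runs of Algorithm \ref{algo:mm},
\[\Delta^2\sup_{k\ge K}|\tau^{(k)}-\tor|\to0\quad\text{in probability}.\]
If $\Delta$ is bounded away from zero, then $\tau^{(k)}=\tor$ for all $k\ge K$ with probability tending to one.
\end{theorem}
\begin{proof}See Section \ref{sec:p:oracle}.\end{proof}

We now remove the safeguard. Define $F^0$ and $\hat\theta^0_\tau$ as above, with $-\log\det$ on the positive definite cone in place of $\Psi$. Call $\tau$ \emph{stationary} if it minimizes $F^0(\cdot,\hat\theta_\tau^0)$ over $\T$. The exhaustive search estimator is stationary.

\begin{theorem}\label{thm:orig}
Assume H\ref{H1} and $\lambda\sqrt s\le\delta$, where $\delta$ is small enough in terms of $b,B,r$. On $\Omega_z$, every stationary $\tau$ satisfies $|\tau-\ts|\le Cz/\Delta^2$. If $\varepsilon\to0$, then $\Delta^2|\tau-\tor|\to0$ in probability, uniformly over stationary $\tau$.
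\end{theorem}
\begin{proof}See Section \ref{sec:p:orig}.\end{proof}

\begin{remark}
The first theorem of \cite{AB} shows that, for the step-sizes and initial matrices specified there, the original algorithm satisfies $\fro{\theta^{(k)}-\hat\theta^0_{\tau^{(k)}}}\to0$. By continuity, any split that is visited infinitely often is then stationary. Thus Theorem \ref{thm:orig} replaces \eqref{eq:old} by $\limsup_k|\tau^{(k)}-\ts|\le Cz/\Delta^2$, with no window around $\ts$. We prove an iteration count only with the safeguard. Our constants are not explicit, and our $\lambda$ may exceed that of \cite{AB} by a constant factor.
\end{remark}

The condition on $\varepsilon$ is sharp up to a constant, for both tunings.

\begin{proposition}\label{prop:sharp}
There are $r_0,C>0$, depending only on $b,B$, with the following property. Suppose that $\ts\in[T/3,2T/3]$, that $\T$ meets $[r_0T/2,r_0T]$, that $\lambda\ge C\sqrt{L/T}$, and that $|(\ths1)_{uv}|\ge C\lambda$ on $\mathcal S$. If $\varepsilon\ge C$, then with probability at least $1-e^{-L}$ every minimizer of $F$ has $|\tau-\ts|\ge T/12$, and so does every iterate of some run of Algorithm \ref{algo:mm}.
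\end{proposition}
\begin{proof}See Section \ref{sec:p:sharp}.\end{proof}

For these models, then, MM from an arbitrary start and exhaustive minimization of $F$ need signals of the same order. The proposition also favors $\omega=0$, because $\omega=\frac12$ requires $\Delta^2\gtrsim p\sqrt{L/T}$. It concerns the criterion $F$ and is not a lower bound for all estimators.

\subsection{The simulated annealing version}\label{sec:sa}
The stochastic algorithm of \cite{AB} evaluates $F$ at only one new split per iteration.

\begin{algorithm}\label{algo:sa}
Fix temperatures $\beta_k>0$ and a symmetric kernel $q$ on $\T$. Run Algorithm \ref{algo:mm} with the following Step (2). Draw $t\sim q(\tau^{(k-1)},\cdot)$, and set $\tau^{(k)}=t$ with probability
\[\min\Big(1,\exp\big\{[F(\tau^{(k-1)},\theta^{(k)})-F(t,\theta^{(k)})]/\beta_k\big\}\Big).\]
Otherwise set $\tau^{(k)}=\tau^{(k-1)}$.
\end{algorithm}

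We consider two kernels. The first is the uniform kernel preferred in \cite{AB}, for which we set $\sigma=T\min(1,\Delta^2)$. The second is the harmonic kernel
\[q(\tau,t)=\frac1{2(1+\log T)|t-\tau|},\qquad t\ne\tau,\]
with the remaining mass at $\tau$, for which we set $\sigma=1+\log T$. This step distribution comes from the study of blind search on the integers \cite{Dietz}.

\begin{theorem}\label{thm:sa}
Assume H\ref{H1}. For either kernel, any starting point and any temperatures, Algorithm \ref{algo:sa} satisfies on $\Omega_z$
\[\PE\big[(\mathrm{err}_k-C\nu z)_+\mid X^{(1)},\dots,X^{(T)}\big]\le CTp^2R^2e^{-ck/\sigma}+C\sum_{i=1}^k\beta_ie^{-c(k-i)/\sigma},\]
where $c,C$ depend only on $b,B,r$. The right side tends to zero whenever $\beta_k\to0$. If $\sum_k\beta_k<\infty$, then $\limsup_k\mathrm{err}_k\le C\nu z$ almost surely on $\Omega_z$.
\end{theorem}
\begin{proof}See Section \ref{sec:p:sa}.\end{proof}

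\begin{remark}
Take the harmonic kernel, $\beta_k=e^{-k/\sigma}$, $\theta^{(0)}=0$ and $L=\log(pT)$. By Markov's inequality, $O(\log T\log(pT))$ iterations give $|\tau^{(k)}-\ts|\le C\nu z/\Delta^2$ with probability at least $1-Ce^{-z}$. If the partial sums of $X^{(t)}X^{(t)\prime}$ are stored at multiples of $p$, each iteration costs $O(p^3)$. The total cost is $O(Tp^2+p^3\log T\log(pT))$, and the first term is the cost of forming one sample covariance matrix.
\end{remark}

\subsection{Extension to change-points near the edges}\label{sec:edge}
Now let $n_\star=\min(\ts,T-\ts)$ be arbitrary and unknown, and take $a=\omega=0$ and $L=\log(pT)$. We first estimate the order of $n_\star$ by comparing the two ends of the sample at dyadic scales, an idea taken from \cite{LGS,Kov}.

For each power of two $n\in[L,T/2]$, minimize $\sum_{t\in I}\ell_t(\vartheta)+4C_0\sqrt{nL}\|\vartheta\|_1$ to within $1$, where $C_0$ is the constant in \eqref{eq:Omega} below. Let $\vartheta_n^-$ and $\vartheta_n^+$ be the results when $I$ consists of the first and of the last $n$ times. Let $\hat n$ maximize $\sqrt n\fro{\vartheta_n^--\vartheta_n^+}$. Keep the first and last $10\hat n$ observations, which leaves $T'=\min(T,20\hat n)$ of them. Run $\lceil K\rceil$ iterations of Algorithm \ref{algo:mm} on this sequence, with $\theta^{(0)}=0$, search domain $[rT',(1-r)T']$ and $\lambda=\delta^{-1}\sqrt{L/T'}$. Let $\check\tau$ be the output, expressed in the original time index.

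\begin{corollary}\label{cor:edge}
There are $r,\delta,C>0$, depending only on $b,B$, such that if $n_\star\Delta^2\ge CsL$, then for $z\in[1,L]$,
\[\PP\Big(\Delta^2|\check\tau-\ts|>C\big(1+\sqrt{sL/n_\star}\big)z\Big)\le Ce^{-z}.\]
\end{corollary}
\begin{proof}See Section \ref{sec:p:edge}.\end{proof}

\section{Proofs}\label{sec:proofs}
The letters $c,C$ denote positive constants that depend only on $b,B,r$ and may change from line to line. They do not depend on $\delta$, or on the parameter $\eta$ below, until these are fixed. We take $\delta$ small whenever needed.

\subsection{Proof of Lemma \ref{lem:descent}}\label{sec:p:descent}
Write $F(\tau,\theta)=\phi_1(\theta_1)+\phi_2(\theta_2)$ and $n=n_{j,\tau}$. Linearize the smooth part of $\phi_j$ at $\theta_j$ and add $\frac{n\bar\mu}2\fro{\cdot-\theta_j}^2$. The resulting function is minimized at $\theta_j^+$, and it lies between $\phi_j$ and $\phi_j+\frac n2(\bar\mu-\mu)\fro{\cdot-\theta_j}^2$. Evaluating it at $(1-\rho)\theta_j+\rho\hat\theta_{j,\tau}$ and using strong convexity gives
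\[\phi_j(\theta_j^+)\le(1-\rho)\phi_j(\theta_j)+\rho\phi_j(\hat\theta_{j,\tau})+\tfrac n2\big[(\bar\mu-\mu)\rho^2-\mu\rho(1-\rho)\big]\fro{\hat\theta_{j,\tau}-\theta_j}^2.\]
The bracket vanishes, and it remains to sum over $j$. \qed

\subsection{Proof of Theorem \ref{thm:main}}\label{sec:p:main}
Since $\Delta^2\le B^2p\le B^2s$ and $a\le1/b$, H\ref{H1} gives
\begin{equation}\label{eq:basic}
\lambda\sqrt s\le\varepsilon\Delta,\qquad\lambda\le B\varepsilon,\qquad L\le\delta^2\lambda^2T\le T,\qquad a\lambda\le C,\qquad\nu\le Cs.
\end{equation}
Let $\xi_t=X^{(t)}X^{(t)\prime}-\PE X^{(t)}X^{(t)\prime}$ and $W_I=\sum_{t\in I}\xi_t$. We need two deviation bounds.

\begin{lemma}\label{lem:dev}
Let $Y_1,\dots,Y_n$ be the partial sums of $n$ distinct matrices $\xi_t$, taken in a fixed order.
\begin{enumerate}
\item For $U\in\M_p$ and $w>0$,
\[\PP\big(\max_k|\ip U{Y_k}|>w\big)\le2\exp\Big(-c\min\Big\{\frac{w^2}{n\fro U^2},\frac w{\|U\|_2}\Big\}\Big).\]
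\item For an index set $A$ and $w\ge1$, with probability at least $1-e^{-w}$,
\[\max_k\fro{(Y_k)_A}\le C\big(\sqrt{n|A|}+\sqrt{npw}+w\big).\]
\end{enumerate}
\end{lemma}
\begin{proof}
(1) The variable $\ip U{\xi_t}$ is a combination of independent centered $\chi_1^2$ variables. Its coefficients have Euclidean norm at most $\fro U/b$ and maximum norm at most $\|U\|_2/b$. Thus $\log\PE e^{h\ip U{\xi_t}}\le2h^2\fro U^2/b^2$ for $|h|\le b/(4\|U\|_2)$. Apply Doob's inequality and optimize over $h$.

(2) Write the observations as linear images of the blocks of a standard Gaussian vector $g\in\mathbb R^{np}$, and call the maximum $f(g)$. Each entry of $\xi_t$ has variance at most $2/b^2$. By the inequalities of Doob and Markov, the set
\[\{g_0:\ f(g_0)\le\sqrt{8n|A|}/b,\ \|g_0\|\le2\sqrt{np}\}\]
has probability at least $1/2$. By Gaussian isoperimetry, with probability at least $1-e^{-w}$ we can write $g=g_0+h$, with $g_0$ in this set and $\|h\|\le\sqrt{2w}$. Expanding the outer products gives $f(g)\le f(g_0)+b^{-1}(2\|g_0\|\|h\|+\|h\|^2)$.
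\end{proof}

By part (1) and a union bound, there is $C_0=C_0(b)$ such that the event
\begin{equation}\label{eq:Omega}
\Omega=\big\{\|W_I\|_\infty\le C_0(\sqrt{|I|L}+L)\text{ for all intervals }I\big\}
\end{equation}
has probability at least $1-e^{-L}$. On $\Omega$, for all intervals $I$ and all $j,\tau$,
\begin{equation}\label{eq:noise}
\|W_I\|_\infty\le2C_0\delta\lambda T\le\Lambda_{j,\tau}/4.
\end{equation}

Put $\Sigma_j=\ths j^{-1}=-\psi'(\ths j)$ and $D_j(\vartheta)=\Psi(\vartheta)-\Psi(\ths j)+\ip{\Sigma_j}{\vartheta-\ths j}$. Strong convexity and smoothness give
\begin{gather}
\tfrac\mu2\fro{\vartheta-\ths j}^2\le D_j(\vartheta)\le\tfrac{\bar\mu}2\fro{\vartheta-\ths j}^2,\label{eq:breg}\\
\fro{\Sigma_1-\Sigma_2}\le\bar\mu\Delta,\qquad\ip{\Sigma_1-\Sigma_2}{\ths2-\ths1}\ge\mu\Delta^2,\label{eq:mono}\\
\ip Y{\vartheta-\ths j}\le D_j(\vartheta)+2B^2\fro Y^2\qquad(Y\in\M_p).\label{eq:fen}
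\end{gather}
The next lemma is the usual decomposability argument \cite{Neg}.

\begin{lemma}\label{lem:seg}
Let $\|W\|_\infty\le\Lambda/2$, let $\vartheta^\circ$ be a convex combination of $\ths1$ and $\ths2$, and let $U=\vartheta-\vartheta^\circ$. Then
\begin{equation}\label{eq:pen}
\ip WU+\Lambda(\wp(\vartheta)-\wp(\vartheta^\circ))\ge\tfrac\Lambda2\|U\|_1-3\Lambda\sqrt s\fro U.
\end{equation}
If $\vartheta^\circ=\ths j$ and $\phi=n(\Psi+\ip\Sigma\cdot)+\ip W\cdot+\Lambda\wp$ for some $\Sigma\in\M_p$, then
\begin{equation}\label{eq:seg}
\phi(\vartheta)-\phi(\ths j)\ge\frac{n\mu}4\fro U^2+\frac\Lambda2\|U\|_1-\frac{(n\fro{\Sigma-\Sigma_j}+3\Lambda\sqrt s)^2}{n\mu}.
\end{equation}
\end{lemma}
\begin{proof}
We have $\|\vartheta\|_1-\|\vartheta^\circ\|_1\ge\|U\|_1-2\|U_{\mathcal S}\|_1$. The quadratic part of $\wp$ changes by at least $a\ip{\vartheta^\circ}U\ge-\|U_{\mathcal S}\|_1$. Since $\|U_{\mathcal S}\|_1\le\sqrt s\fro U$, \eqref{eq:pen} follows. For \eqref{eq:seg}, add $nD_j(\vartheta)+n\ip{\Sigma-\Sigma_j}U$, use \eqref{eq:breg} and complete the square.
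\end{proof}

For a state $(\tau,\theta)$ we write
\begin{gather*}
m=|\tau-\ts|,\qquad d=d(\tau)=m\Delta^2,\\
U_j=\theta_j-\ths j,\qquad N_j=T\fro{U_j}^2+\lambda T\|U_j\|_1,\\
G(\tau,\theta)=F(\tau,\theta)-F(\ts,\hat\theta_{\ts}),\qquad G_\star(\theta)=G(\ts,\theta)\ge0.
\end{gather*}
Let $\theta_\star=(\ths1,\ths2)$. Applying \eqref{eq:seg} at the true split shows that on $\Omega$,
\begin{equation}\label{eq:N}
G_\star(\theta_\star)\le CTs\lambda^2,\qquad N_j\le C(G_\star(\theta)+Ts\lambda^2).
\end{equation}
Reversing time exchanges the two segments, so we write the calculations for $\tau\ge\ts$ only. With $W_\tau=W_{(\ts,\tau]}$,
\begin{equation}\label{eq:dec}
G(\tau,\theta)-G_\star(\theta)=m[D_2(\theta_1)-D_2(\theta_2)]+\ip{\theta_1-\theta_2}{W_\tau}+P_1+P_2,
\end{equation}
where $P_j=(\Lambda_{j,\tau}-\Lambda_{j,\ts})\wp(\theta_j)$. We have $|\Lambda_{j,\tau}-\Lambda_{j,\ts}|\le C\omega\lambda m$ and $\wp(\theta_j)\le\frac32\|\ths j\|_1+2\|U_j\|_1+\frac a2\fro{U_j}^2$. Therefore
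\begin{equation}\label{eq:P}
P_1\ge0,\qquad|P_j|\le Cm(\varepsilon\Delta^2+N_j/T).
\end{equation}
Taking $\theta=\theta_\star$ in \eqref{eq:dec} and using $\|\ths1-\ths2\|_1\le\sqrt s\Delta$, we obtain on $\Omega$
\begin{equation}\label{eq:upper}
G(\tau,\theta_\star)\le C(d+T\lambda\sqrt s\Delta).
\end{equation}

The next lemma handles splits far from $\ts$. It shows that a good fit to the mixed segment is a poor fit to the second regime, without identifying what that fit estimates.

\begin{lemma}\label{lem:far}
On $\Omega$, for all $\tau\in\T$ and all $\theta$,
\[F(\tau,\theta)-F(\ts,\theta)\ge c\,d(\tau)-C\E(\tau,\theta)-CT\lambda\sqrt s\Delta.\]
\end{lemma}
\begin{proof}
Write $F(\tau,\theta)=\phi_1(\theta_1)+\phi_2(\theta_2)$, $\E=\E(\tau,\theta)$ and $\Lambda=\Lambda_{1,\tau}$. Then $\phi_j(\theta_j)\le\min\phi_j+\E$. The second segment contains no change, so \eqref{eq:seg} gives
\begin{equation}\label{eq:far1}
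N_2\le C(\E+Ts\lambda^2).
\end{equation}
Up to additive constants, $\phi_1-\ip{W_{[1,\tau]}}\cdot-\Lambda\wp$ equals each of
\[\ts D_1+mD_2\qquad\text{and}\qquad\tau D_2+\ts\ip{\Sigma_1-\Sigma_2}{\cdot-\ths2}.\]
For $rT\le n\le T$, apply \eqref{eq:fen} with $Y$ parallel to $\theta_1-\ths j$ and $\fro Y=3\Lambda\sqrt s/n$. This gives
\begin{equation}\label{eq:absorb}
3\Lambda\sqrt s\fro{\theta_1-\ths j}\le nD_j(\theta_1)+CTs\lambda^2.
\end{equation}

First compare $\theta_1$ with $\ths1$. The first expression and \eqref{eq:pen} yield
\[\ts D_1(\theta_1)+mD_2(\theta_1)+\tfrac\Lambda2\|U_1\|_1\le\E+mD_2(\ths1)+3\Lambda\sqrt s\fro{U_1}.\]
By \eqref{eq:absorb} with $j=1$ and $n=\ts$,
\begin{equation}\label{eq:far2}
\lambda T\|U_1\|_1\le C(\E+d+Ts\lambda^2).
\end{equation}

Next compare $\theta_1$ with $\vartheta^\circ=\ths2+r\rho(\ths1-\ths2)$. By \eqref{eq:breg} and \eqref{eq:mono}, the second expression is at most $-\frac12r^2\rho\mu T\Delta^2$ at $\vartheta^\circ$. Hence \eqref{eq:pen} gives
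\[\tau D_2(\theta_1)+\ts\ip{\Sigma_1-\Sigma_2}{\theta_1-\ths2}\le\E-cT\Delta^2+3\Lambda\sqrt s\big(\fro{\theta_1-\ths2}+\Delta\big).\]
Use \eqref{eq:absorb} with $j=2$ and $n=\tau$, together with $\lambda\sqrt s\le\delta\Delta$. We find
\[\ip{\Sigma_2-\Sigma_1}{\theta_1-\ths2}\ge c\Delta^2-C\E/T.\]
Now \eqref{eq:fen}, with $Y=w(\Sigma_2-\Sigma_1)$ and a small constant $w\le b/(2B)$, yields
\begin{equation}\label{eq:far3}
D_2(\theta_1)\ge c\Delta^2-C\E/T.
\end{equation}

It remains to bound the terms of \eqref{eq:dec}. By \eqref{eq:P}, \eqref{eq:far1} and \eqref{eq:far3},
\[m[D_2(\theta_1)-D_2(\theta_2)]+P_1+P_2\ge(c-C\delta)d-C(\E+Ts\lambda^2).\]
By \eqref{eq:noise}, \eqref{eq:far1} and \eqref{eq:far2},
\[|\ip{\theta_1-\theta_2}{W_\tau}|\le C\delta\lambda T(\|U_1\|_1+\|U_2\|_1+\sqrt s\Delta)\le C\delta(\E+d+T\lambda\sqrt s\Delta).\]
The claim follows for small $\delta$.
\end{proof}

Near $\ts$ we compare $F$ with the oracle criterion $Z$, defined by $Z(\ts)=0$ and $Z(t)-Z(t-1)=\ell_t(\ths1)-\ell_t(\ths2)$. For $\tau\ge\ts$ we have $Z(\tau)=mD_2(\ths1)+\ip{\ths1-\ths2}{W_\tau}$. Thus $\frac\mu2d\le\PE Z(\tau)\le\frac{\bar\mu}2d$. Since $\|\ths1-\ths2\|_2\le B$, Lemma \ref{lem:dev}(1) gives, for $0<\eta\le1$ and $y>0$,
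\begin{equation}\label{eq:Z}
\PP\Big(\max_{d(\tau)\le y}|Z(\tau)-\PE Z(\tau)|>\eta y\Big)\le4e^{-c\eta^2y}.
\end{equation}

\begin{lemma}\label{lem:near}
There is a constant $\eta_0>0$ such that the following holds whenever $\varepsilon\le\eta\le\eta_0$ and $1\le y\le\eta^2T\Delta^2$. On $\Omega$, outside an event of probability at most
\[Ce^{-2L}+C\exp\big(-cy\min\{1,\eta/(\lambda\sqrt s)\}\big),\]
we have, for all $\theta$ and all $\tau\in\T$ with $d(\tau)\le y$,
\[|G(\tau,\theta)-G_\star(\theta)-Z(\tau)|\le C\eta\,(y+G_\star(\theta)).\]
\end{lemma}
\begin{proof}
Put $M=y/\Delta^2\le\eta^2T$. By \eqref{eq:dec}, the difference to be bounded is
\[m[D_2(\theta_1)-D_2(\ths1)-D_2(\theta_2)]+P_1+P_2+\ip{U_1-U_2}{W_\tau}.\]
By smoothness, \eqref{eq:N} and \eqref{eq:P}, the terms other than the last have total size at most
\[CM\sum_j\Big(\Delta\sqrt{N_j/T}+N_j/T+\varepsilon\Delta^2\Big)\le C\Big(\varepsilon y+\eta\sqrt{yG_\star}+\eta^2G_\star\Big)\le C\eta(y+G_\star).\]
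It remains to bound $\ip{U_j}{W_\tau}$ for a fixed $j$.

\emph{Step 1: a fit that ignores the window.} Let $\mathcal W$ be the family of sums $W_{(\ts,t]}$ and $W_{(t,\ts]}$ with $0\le t\le T$ and $|t-\ts|\le M$. Let $J$ be the set of times that occur in these sums. Put $n=n_{j,\ts}$ and $\Lambda=\Lambda_{j,\ts}$. Split the sum of the $\xi_t$ over regime $j$ as $W^{\rm in}+W^{\rm out}$, according to whether $t\in J$. Then $W^{\rm in}\in\mathcal W$. The $j$th part of $F(\ts,\cdot)$ is $\tilde\phi+\ip{W^{\rm in}}\cdot$, where
\[\tilde\phi=n(\Psi+\ip{\Sigma_j}\cdot)+\ip{W^{\rm out}}\cdot+\Lambda\wp.\]
Let $\tilde\theta$ minimize $\tilde\phi$, and set
\[A=\{(u,v):n|(\psi'(\tilde\theta)+\Sigma_j)_{uv}|>\Lambda/4\}.\]
Both $\tilde\theta$ and $A$ are independent of $\mathcal W$. We condition on the observations outside $J$. We may assume $\|W^{\rm out}\|_\infty\le\Lambda/4$, since this holds on $\Omega$. By \eqref{eq:seg}, and by a counting argument like the one used for the lasso in \cite{BRT},
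\[\fro{\tilde\theta-\ths j}\le C\lambda\sqrt s,\qquad|A|\le16n^2\bar\mu^2\fro{\tilde\theta-\ths j}^2/\Lambda^2\le Cs.\]
Outside $A$, the gradient of the smooth part of $\tilde\phi$ at $\tilde\theta$ has entries of size at most $\Lambda/2$. The optimality conditions therefore force $\tilde\theta_{A^c}=0$. Together with strong convexity, they give for $V=\theta_j-\tilde\theta$
\begin{equation}\label{eq:Q}
\tilde\phi(\theta_j)-\tilde\phi(\tilde\theta)\ge Q:=\tfrac{n\mu}2\fro V^2+\tfrac\Lambda2\|V_{A^c}\|_1.
\end{equation}

\emph{Step 2: the noise in the window.} We claim that on $\Omega$, outside an event of the stated probability, every $W\in\mathcal W$ satisfies
\begin{equation}\label{eq:three}
|\ip{\tilde\theta-\ths j}W|\le\eta y,\qquad\fro{W_A}\le C\eta\sqrt{Ty},\qquad\|W\|_\infty\le C\eta\lambda T.
\end{equation}
The first bound follows from Lemma \ref{lem:dev}(1), because $Ms\lambda^2\le\eta^2y$ and $\|\tilde\theta-\ths j\|_2\le C\lambda\sqrt s$. For the second, apply Lemma \ref{lem:dev}(2) with $w=\min(2L,y)$. Since $p\le s$, it gives $\fro{W_A}\le C(\sqrt{MsL}+\sqrt{Ly})$, which is at most $C\varepsilon\sqrt{Ty}$ by \eqref{eq:basic}. The third holds on $\Omega$, because $\sqrt{ML}\le\eta\lambda T$ and $L\le B\varepsilon\lambda T$.

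\emph{Step 3: restoring the window.} By \eqref{eq:three}, for all $W\in\mathcal W$ and all $\theta$,
\[|\ip VW|\le C\eta\sqrt{Ty}\fro V+C\eta\lambda T\|V_{A^c}\|_1\le C\eta(y+Q).\]
Taking $W=W^{\rm in}$ and using \eqref{eq:Q}, we obtain
\[Q\le G_\star(\theta)+|\ip V{W^{\rm in}}|\le G_\star(\theta)+C\eta(y+Q).\]
For small $\eta_0$ this implies $Q\le2(G_\star(\theta)+y)$. Since $U_j=V+(\tilde\theta-\ths j)$, we conclude that $|\ip{U_j}W|\le C\eta(y+G_\star(\theta))$ for all $W\in\mathcal W$.
\end{proof}

We now combine the two ranges of $\tau$.

\begin{lemma}\label{lem:land}
There are constants $0<c_1\le1\le C_1$ such that the following holds for all small enough $\eta$ and all $\delta\le\eta^3$. Let $z\in[1,L]$ and $x=C\eta^{-2}\nu z$, with $C$ large enough. On an event $\Omega_z\subset\Omega$ of probability at least $1-Ce^{-z}$, for all $\tau\in\T$ and all $\theta$,
\begin{align}
G(\tau,\theta)&\le\E(\tau,\theta)+C_1(d(\tau)+x),\tag{a}\\
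G(\tau,\theta)-G_\star(\theta)&\ge c_1d(\tau)-C_1(\E(\tau,\theta)+x),\tag{b}\\
G(\tau,\theta)&\le(1+C_1\eta)G_\star(\theta)+C_1(d(\tau)+x)\quad\text{if }|\tau-\ts|\le\eta^2T.\tag{c}
\end{align}
\end{lemma}
\begin{proof}
By \eqref{eq:basic}, $\nu L\le C\delta^2T\Delta^2$. Hence $1\le x\le\eta^2T\Delta^2$ for small $\eta$. Apply \eqref{eq:Z} and Lemma \ref{lem:near} to each $y_i=2^{-i}\eta^2T\Delta^2$, $i\ge0$, that is at least $x$. There are at most $CL$ such values. Including $\Omega^c$, the total failure probability is at most
\[e^{-L}+CLe^{-2L}+C\sum_i e^{-c\eta^2y_i/\nu}\le Ce^{-z}.\]

Suppose that $m\le\eta^2T$. The smallest of these $y_i$ with $y_i\ge d$ is at most $2\max(d,x)$, so
\begin{equation}\label{eq:D}
|G-G_\star-\PE Z(\tau)|\le C\eta(d+x+G_\star).
\end{equation}
This proves (c). Taking $\theta=\hat\theta_{\ts}$ in (c) bounds $\min G(\tau,\cdot)$ and proves (a). By \eqref{eq:D} and (a),
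\[\tfrac12G_\star\le G+d+x\le\E+C(d+x).\]
Substituting this into \eqref{eq:D} gives $G-G_\star\ge\frac\mu2d-C\eta(d+x+\E)$, which proves (b).

If $m>\eta^2T$, then $T\lambda\sqrt s\Delta\le\delta T\Delta^2\le\eta d$. In this case (a) follows from \eqref{eq:upper}, and (b) from Lemma \ref{lem:far}.
\end{proof}

Put $c_2=c_1/(4C_1)$. From now on $\eta$ is a fixed constant, small enough for Lemma \ref{lem:land} and such that $C_1\eta\le c_2/2$. We take $\delta\le\eta^3$.

\begin{lemma}\label{lem:contr}
There is a constant $\kappa\in(0,1)$ such that the following holds on $\Omega_z$. Suppose that $g\ge g_0:=x/\kappa$ and $G(\tau,\theta)\le g$, and let $\theta^+$ be as in Lemma \ref{lem:descent}. Then
\begin{equation}\label{eq:growth}
d(\tau)+T\fro{\theta-\hat\theta_{\ts}}^2\le Cg,
\end{equation}
and every $t\in\T$ with $d(t)\le\kappa g$ satisfies
\begin{equation}\label{eq:contr}
\min\{G(\tau,\theta^+),G(t,\theta^+)\}\le(1-\kappa)g.
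\end{equation}
\end{lemma}
\begin{proof}
Inequality (b) at $\hat\theta_\tau$ gives $G(\tau,\hat\theta_\tau)\ge c_1d-C_1x$. Hence $\E(\tau,\theta)+c_1d\le g+C_1x\le Cg$. Inequality (b) at $\theta$ then gives $G_\star(\theta)\le Cg$, and strong convexity yields \eqref{eq:growth}.

For \eqref{eq:contr}, we may suppose that $G(\tau,\theta^+)>(1-\kappa)g$. The step then decreased $F$ by less than $\kappa g$, so Lemma \ref{lem:descent} gives $\E(\tau,\theta^+)\le\kappa g/\rho$. For small $\kappa$, (a) forces $d(\tau)\ge g/(2C_1)$, and (b) gives
\[G_\star(\theta^+)\le g-2c_2g+C_1\kappa(1+1/\rho)g\le(1-c_2)g.\]
Moreover $d(t)\le2C_1\kappa\,d(\tau)$, so $|t-\ts|\le2C_1\kappa T\le\eta^2T$ for small $\kappa$. By (c),
\[G(t,\theta^+)\le(1+c_2/2)(1-c_2)g+2C_1\kappa g\le(1-\kappa)g,\]
again for small $\kappa$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
The sequence $G_k=G(\tau^{(k)},\theta^{(k)})$ is non-increasing. If $G_k\ge g_0$, apply \eqref{eq:contr} with $g=G_k$ and $t=\ts$ to get $G_{k+1}\le(1-\kappa)G_k$. Hence
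\[G_k\le\max\{g_0,(1-\kappa)^kG_0\}.\]
Smoothness and \eqref{eq:noise} give $F(\tau,\theta)-F(\tau,\theta_\star)\le C(N_1+N_2+T\Delta^2)$. At the starting point, $\fro{U_j}\le R+B\sqrt p$ and $\|U_j\|_1\le p\fro{U_j}$. Together with \eqref{eq:upper}, this gives
\begin{equation}\label{eq:G0}
G_0\le CTp^2R^2.
\end{equation}
Since $g_0\le C\nu z$, \eqref{eq:main} follows from \eqref{eq:growth}.
\end{proof}

\subsection{Proof of Theorem \ref{thm:oracle}}\label{sec:p:oracle}
By \eqref{eq:basic}, $\varepsilon\to0$ implies that $T$, $L$ and $T\Delta^2$ tend to infinity. The estimator $\tor$ minimizes $Z$, so $Z(\tor)\le0$. Applying \eqref{eq:Z} on dyadic scales gives
\begin{equation}\label{eq:ortail}
\PP(d(\tor)>y)\le Ce^{-cy},\qquad y\ge1.
\end{equation}
By passing to subsequences, we may assume that $\Delta\to\infty$ or that $\Delta$ is bounded.

If $\Delta\to\infty$, then $\Delta^2/\nu\ge\min(\Delta^2,\Delta/\varepsilon)\to\infty$. Theorem \ref{thm:main} with $z\to\infty$ slowly, and \eqref{eq:ortail}, show that $\tau^{(k)}=\ts=\tor$ for all $k\ge K$, with probability tending to one.

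Suppose that $\Delta$ is bounded, so that $\lambda\sqrt s\to0$. Fix a large $y$, a small $\eta'>0$, and $h>0$. The proofs of Theorem \ref{thm:main} and of \eqref{eq:growth} bound both $d(\tau^{(k)})$ and $G_\star(\theta^{(k)})$. With probability at least $1-Ce^{-cy}-o(1)$, these two quantities and $d(\tor)$ are therefore at most $y$, for all runs and all $k\ge K$. With a probability of the same form, Lemma \ref{lem:near} holds with $\eta'$ in place of $\eta$. Since $G(\tau^{(k)},\theta^{(k)})\le G(\tor,\theta^{(k)})$, we then have
\[Z(\tau^{(k)})\le Z(\tor)+C\eta'y.\]

Let $l=\lceil h/(2\Delta^2)\rceil$ and $\T_y=\{t\in\T:d(t)\le y\}$. If $\Delta^2|\tau^{(k)}-\tor|>h$, then $|\tau^{(k)}-\tor|\ge2l-1$. Some block $[il,(i+1)l]$ then lies between the two points, and
\begin{equation}\label{eq:tie}
\Big|\min_{t\in\T_y,\,t\ge(i+1)l}Z(t)-\min_{t\in\T_y,\,t\le il}Z(t)\Big|\le C\eta'y.
\end{equation}
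The difference in \eqref{eq:tie} is $Z((i+1)l)-Z(il)$ plus an independent variable. This increment is a quadratic polynomial in Gaussian variables, with variance at least $2l\Delta^2/B^2\ge h/B^2$. The Carbery--Wright inequality \cite{CW} states that any such polynomial $Y$ satisfies $\PP(|Y|\le w)\le C(w/\sqrt{\PE Y^2})^{1/2}$. Applied conditionally, it bounds the probability of \eqref{eq:tie} by $C(\eta'y/\sqrt h)^{1/2}$.

There are at most $4y/h$ blocks in $\T_y$. The probability that some run has $\Delta^2|\tau^{(k)}-\tor|>h$ for some $k\ge K$ is thus at most
\[Ce^{-cy}+C(y/h)(\eta'y/\sqrt h)^{1/2}+o(1).\]
Let $\eta'\to0$ and then $y\to\infty$. The last assertion follows because $\tau^{(k)}-\tor$ is an integer. \qed

\subsection{Proof of Theorem \ref{thm:orig}}\label{sec:p:orig}
We work on $\Omega$ and take $\tau\ge\ts$. By \eqref{eq:seg},
\[\fro{\hat\theta_{1,\tau}-\ths1}\le C(m\Delta/T+\lambda\sqrt s),\qquad\fro{\hat\theta_{2,\tau}-\ths2}\le C\lambda\sqrt s.\]
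If $\fro{\hat\theta_{j,\tau}-\ths j}<b/2$, then $\Psi=-\log\det$ near $\hat\theta_{j,\tau}$, and convexity gives $\hat\theta^0_{j,\tau}=\hat\theta_{j,\tau}$. For small $\delta$ this always holds for $j=2$. It holds for $j=1$ when $m\Delta\le c_3T$, where $c_3$ is a small constant.

Suppose that $m\Delta>c_3T$. We check that the proof of Lemma \ref{lem:far} applies to $F^0$ at $\theta=\hat\theta^0_\tau$, with $\E=0$. The bound \eqref{eq:far1} holds because $\hat\theta^0_{2,\tau}=\hat\theta_{2,\tau}$. Define $D_j^0$ like $D_j$, using $-\log\det$. The argument for $\theta_1$ uses three properties of $D_j$: it is non-negative, it satisfies \eqref{eq:breg} on the segment $[\ths1,\ths2]$, and it satisfies \eqref{eq:fen}. The first two hold for $D_j^0$. Since $\lambda\sqrt s\le\delta$, the third is needed only when $\|Y\|_2\le1/(2B)$. In that case $\tilde Y=\ths j^{1/2}Y\ths j^{1/2}$ has $\|\tilde Y\|_2\le\frac12$, and
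\[\sup_\vartheta\big[\ip Y{\vartheta-\ths j}-D_j^0(\vartheta)\big]=-\log\det(I-\tilde Y)-\Tr\tilde Y\le\fro{\tilde Y}^2\le B^2\fro Y^2.\]
Consequently, for small $\delta$,
\[F^0(\tau,\hat\theta_\tau^0)-F^0(\ts,\hat\theta^0_\tau)\ge cm\Delta^2-C\delta T\Delta>0,\]
and $\tau$ is not stationary.

Every stationary $\tau$ therefore has $m\Delta\le c_3T$, so $\hat\theta_\tau^0=\hat\theta_\tau$ and $F^0(\cdot,\hat\theta_\tau)=F(\cdot,\hat\theta_\tau)$. The constant sequence $(\tau,\hat\theta_\tau)$ is then a run of Algorithm \ref{algo:mm}. Apply Theorems \ref{thm:main} and \ref{thm:oracle}, with $\nu=1$ and $k\to\infty$. \qed

\subsection{Proof of Proposition \ref{prop:sharp}}\label{sec:p:sharp}
For large $C$, the hypotheses give $L\le T$, and $\|W_I\|_\infty\le\lambda T/4$ on $\Omega$. Put $\theta^\flat=(\ths1,\ths1)$. For $t\in[T/4,3T/4]$, apply \eqref{eq:seg} with $j=1$ to both segments. We obtain
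\begin{equation}\label{eq:mid}
\min_\theta F(t,\theta)\ge F(t,\theta^\flat)-C'T(\Delta^2+s\lambda^2),
\end{equation}
where $C'$ depends only on $b,B$. Choose $r_0\le1/16$ with $1/(8\bar\mu r_0)>2C'$, and take $\tau_0\in\T\cap[r_0T/2,r_0T]$. We find a state at $\tau_0$ whose value is below the right side of \eqref{eq:mid} for every such $t$. Both claims then follow, since the algorithm never increases $F$.

If $\omega=0$, then $F(t,\theta^\flat)$ does not depend on $t$, and $\Delta^2\le s\lambda^2$. Let $h=\lambda T/(2\bar\mu\tau_0)\le\lambda/(\bar\mu r_0)$ and $\vartheta=\ths1-h\sign(\ths1)$, with the sign taken entrywise. For large $C$, the condition on the entries gives $\wp(\vartheta)\le\wp(\ths1)-hs$. Hence
\[F(\tau_0,(\vartheta,\ths1))-F(\tau_0,\theta^\flat)\le\frac{\tau_0\bar\mu h^2s}2-\frac{\lambda Ths}2=-\frac{\lambda^2T^2s}{8\bar\mu\tau_0}<-2C'Ts\lambda^2.\]

If $\omega=\frac12$, then
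\[F(t,\theta^\flat)-F(\tau_0,\theta^\flat)=\lambda\sqrt T\big(\sqrt t+\sqrt{T-t}-\sqrt{\tau_0}-\sqrt{T-\tau_0}\big)\wp(\ths1)\ge\frac{\lambda T\|\ths1\|_1}{10}.\]
The condition on the entries gives $\lambda\|\ths1\|_1\ge Cs\lambda^2$. Put $\chi=\lambda\|\ths1\|_1/\Delta^2$. Since $\|\ths2\|_1\le\|\ths1\|_1+\sqrt s\Delta$, we have $C\le\varepsilon\le\frac32\sqrt\chi+\frac12\chi$. For large $C$ it follows that $\lambda\|\ths1\|_1/10>C'(\Delta^2+s\lambda^2)$. \qed

\subsection{Proof of Theorem \ref{thm:sa}}\label{sec:p:sa}
Fix data in $\Omega_z$. Let $t_k$ be the $k$th proposal, and let $\zeta_k$ be independent standard exponential variables. The acceptance rule can be written as $F(t_k,\theta^{(k)})\le F(\tau^{(k-1)},\theta^{(k)})+\beta_k\zeta_k$. Whether or not the proposal is accepted, $G_k=G(\tau^{(k)},\theta^{(k)})$ satisfies
\[G_k\le\min\{G(\tau^{(k-1)},\theta^{(k)}),G(t_k,\theta^{(k)})\}+\beta_k\zeta_k.\]
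The minimum is always at most $G_{k-1}$.

Suppose that $g=G_{k-1}>g_0$, and put $h=\kappa g/\Delta^2\ge\Delta^{-2}$. Call $t\in\T$ good if $|t-\ts|\le h$. By \eqref{eq:contr}, the minimum is at most $(1-\kappa)g$ if $\tau^{(k-1)}$ or $t_k$ is good. If $\tau^{(k-1)}$ is not good, there are $\lfloor h\rfloor+1\ge\max(1,h)$ good points between $\ts$ and $\tau^{(k-1)}$. By \eqref{eq:growth}, they all lie within $Ch$ of $\tau^{(k-1)}$. Under either kernel, $t_k$ is therefore good with conditional probability at least $c/\sigma$.

It follows that $V_k=(G_k-g_0)_+$ satisfies
\[\PE[V_k\mid\text{past}]\le(1-c/\sigma)V_{k-1}+\beta_k.\]
This also holds when $G_{k-1}\le g_0$. Iterate it, and use \eqref{eq:G0} and the bound $\mathrm{err}_k\le C(g_0+V_k)$ from \eqref{eq:growth}. If $\sum_k\beta_k<\infty$, then $\sum_k\PE V_k<\infty$, so $V_k\to0$ almost surely. \qed

\subsection{Proof of Corollary \ref{cor:edge}}\label{sec:p:edge}
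Put $\Gamma_n=\sqrt n\fro{\vartheta_n^--\vartheta_n^+}$, and work on $\Omega$, where \eqref{eq:seg} applies to every block. If $n\le n_\star$, the two blocks contain no change and belong to different regimes. If $n>n_\star$, each block contains at most $n_\star$ observations from the shorter regime. Hence
\[|\Gamma_n-\sqrt n\Delta|\le C\sqrt{sL}\quad(n\le n_\star),\qquad\Gamma_n\le\frac{Cn_\star\Delta}{\sqrt n}+C\sqrt{sL}\quad(n>n_\star),\]
with constants that depend only on $b,B$. The signal condition makes $C\sqrt{sL}\le\sqrt{n_\star}\Delta/8$ and $n_\star\ge2L$. A power of two in $(n_\star/2,n_\star]$ then shows that $\Gamma_{\hat n}\ge0.58\sqrt{n_\star}\Delta$. Therefore $n_\star/5\le\hat n\le C_2n_\star$ for some $C_2=C_2(b,B)\ge1$.

Take $r=1/(20C_2)$ and the corresponding $\delta$ from Theorem \ref{thm:main}. Only a bounded number of powers of two lie in $[n_\star/5,C_2n_\star]$. For each of them, the shortened sequence has length $T'\in[2n_\star,n_\star/r]$ and a single change at distance $n_\star$ from one end. It satisfies H\ref{H1} if the constant in the signal condition is large enough. Theorem \ref{thm:main} and a union bound give the stated error on the shortened time axis.

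Since $\nu\le Cs$, this error is at most $CsL/\Delta^2<n_\star$. Any deleted stretch is at distance at least $n_\star$ from the change. The error is therefore the same on the original axis. \qed

\end{document}
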